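\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[2]{\lVert{#1}\rVert_{#2}}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vect}{vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}{\par\noindent{\bf Proof}. \ignorespaces}{\hfill$\Box$\par\medskip}

\title{A projection proof of the spark formula\\ for Kronecker products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jokar and Mehrmann showed that the spark of a Kronecker product is the minimum of the sparks of its factors. We derive their theorem, all three cases at once, from the fact that a Kronecker product of two vectors vanishes exactly when one of the vectors does. Taking norms in the same argument gives a stable version, which also contains their formula for the mutual incoherence.
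\end{abstract}

\section{Introduction}
This paper concerns sparse solutions of a linear system
\[
Ax=b, \qquad A=A_1\otimes\cdots\otimes A_N,\qquad A_t\in\R^{m_t,n_t}.
\]
Their uniqueness is governed by the \emph{spark} of $A$, the least number of linearly dependent columns. Every right-hand side admits at most one solution with $k$ or fewer nonzero entries if and only if $2k<\spark(A)$, see \cite{DonE03}.

The main theorem of Jokar and Mehrmann \cite[Theorem~3.1]{JokM09} reduces the spark of a product to the sparks of the factors. If both $A$ and $B$ have linearly dependent columns, then
\begin{equation}\label{eq:main}
\spark(A\otimes B)=\min\{\spark(A),\spark(B)\}.
\end{equation}
Two further cases, with separate proofs, cover invertible factors. In coding theory, (\ref{eq:main}) is the distance formula for the code with check matrix $A\otimes B$. These codes go back to Wolf \cite{Wol65}, and the formula is listed as well known in \cite[Lemma~3.3]{CroHNSZ}.

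The proofs in \cite{JokM09} and \cite[Lemma~9]{ShaKE21} sort the terms of a linear dependence into groups with a common factor, and then use independence in one matrix after the other. The shortest earlier arguments that we know are folklore. One passes to a submatrix that is itself a Kronecker product and quotes the multiplicativity of the rank. The other rewrites the system as $BXA\T=0$ and distinguishes two cases. See \cite{DuaB12,RotFKEW18} for related arguments about restricted isometry constants.

The proof given here applies one projection to the dependence, after which a single term is left. It needs no regrouping, rank formula, vectorization or separate treatment of invertible factors. Removing product vectors by projections in the factors is a familiar device in the theory of tensor decompositions, see in particular Rhodes \cite{Rho10} and also \cite{LovP21}. We claim no novelty for this device. Our point is that it proves the whole theorem on its own.

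Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:spark} contains the proof and compares it with the two folklore arguments. Section~\ref{sec:stable}, which is not needed for the main theorem, treats the other two product theorems of \cite{JokM09}.

\section{Notation and preliminaries}\label{sec:notation}
We write $\R^{m,n}$ for the real $m\times n$ matrices, $e_j$ for the $j$th unit vector, $\norm{x}{2}$ for the Euclidean norm and $\norm{x}{0}$ for the number of nonzero entries of $x$. Columns of a matrix are told apart by their indices, so two different columns may be equal as vectors. The span of the empty set is $\{0\}$.

\begin{definition}\cite{HorJ91}
The \emph{Kronecker product} of $A\in\R^{p,q}$ and $B\in\R^{r,s}$ is the matrix $A\otimes B\in\R^{pr,qs}$ with entries
\[
(A\otimes B)_{(g,h),(u,v)}=A_{g,u}B_{h,v},
\]
where index pairs are ordered lexicographically.
\end{definition}
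Thus, if $A$ and $B$ have columns $a_u$ and $b_v$, then column $(u,v)$ of $A\otimes B$ is $a_u\otimes b_v$. The main theorem needs only one more property.

\begin{lemma}\label{lem:zero}
For matrices $P,Q$ and vectors $x,y$ of matching sizes,
\[
(P\otimes Q)(x\otimes y)=0\quad\Longleftrightarrow\quad Px=0\ \text{ or }\ Qy=0.
\]
\end{lemma}
\begin{proof}
Entry $(g,h)$ on the left is $\sum_{u,v}P_{g,u}Q_{h,v}x_uy_v=(Px)_g(Qy)_h$.
\end{proof}

\begin{definition}\cite{DonE03}
The \emph{spark} of a matrix $A$ is
\[
\spark(A):=\min\{\norm{x}{0} : Ax=0,\ x\neq0\}.
\]
We put $\spark(A):=\infty$ if the columns of $A$ are linearly independent.
\end{definition}
Equivalently, for an integer $k\geq0$ we have $\spark(A)\leq k+1$ if and only if some column of $A$ lies in the span of at most $k$ other columns.

In \cite{JokM09} an invertible matrix of order $n\geq2$ is assigned the spark $n+1$ instead of $\infty$. We write $\spark'$ for the spark with that convention.

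\section{The spark of Kronecker products of matrices}\label{sec:spark}
We prove (\ref{eq:main}) with no assumption on the shape, rank or normalization of the factors.

\begin{theorem}\label{thm:spark}
For all $A=[a_1,\ldots,a_q]\in\R^{p,q}$ and $B=[b_1,\ldots,b_s]\in\R^{r,s}$,
\[
\spark(A\otimes B)=\min\{\spark(A),\spark(B)\}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:zero}, a null vector $x$ of $A$ or $y$ of $B$ gives a null vector $x\otimes e_1$ or $e_1\otimes y$ of $A\otimes B$ with equally many nonzero entries. This proves ``$\leq$''.

Conversely, let $a_i\otimes b_j$ lie in the span of $k$ other columns $a_u\otimes b_v$, $(u,v)\in S$. Take projections $P$ and $Q$ with
\begin{equation}\label{eq:PQ}
\begin{aligned}
\ker P&=\spn\{a_u : (u,v)\in S,\ u\neq i\},\\
\ker Q&=\spn\{b_v : (i,v)\in S\}.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:zero}, $P\otimes Q$ annihilates these $k$ columns, and hence also $a_i\otimes b_j$. By the same lemma, $a_i\in\ker P$ or $b_j\in\ker Q$. Since $(i,j)\notin S$, this puts $a_i$ or $b_j$ in the span of at most $k$ other columns of its own matrix, which proves ``$\geq$''.
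\end{proof}

The three assertions of \cite[Theorem~3.1]{JokM09} are special cases. As in that paper, \emph{rank-deficient} refers to linearly dependent columns.

\begin{corollary}\label{cor:JM}
Let $A\in\R^{p,q}$ and $B\in\R^{r,s}$.
\begin{enumerate}
\item[(i)] For rank-deficient $A$ and $B$,
\[
\spark'(A\otimes B)=\spark'(B\otimes A)=\min\{\spark'(A),\spark'(B)\}.
\]
\item[(ii)] For invertible $A$ and rank-deficient $B$, $\spark'(A\otimes B)=\spark'(B)$.
\item[(iii)] For invertible $A$ and $B$ with $q,s\geq2$,
\[
\spark'(A\otimes B)=(\spark'(A)-1)(\spark'(B)-1)+1=qs+1.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
The two conventions agree whenever $\spark$ is finite. So (i) and (ii) follow from Theorem~\ref{thm:spark}, with $\spark(A)=\infty$ in (ii). In (iii) the theorem gives $\spark(A\otimes B)=\infty$, so the square matrix $A\otimes B$ of order $qs$ is invertible. The three values of $\spark'$ are then $qs+1$, $q+1$ and $s+1$.
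\end{proof}

The condition $q,s\geq2$ in (iii) is implicit in \cite{JokM09}. That paper gives a $1\times1$ matrix the exceptional spark $1$, and with this value the chain of equalities in (iii) fails.

As Theorem~\ref{thm:spark} has no hypotheses, it can be applied repeatedly. This yields the following statement, which contains \cite[Corollary~3.2]{JokM09}.

\begin{corollary}
For arbitrary matrices $A_1,\ldots,A_N$,
\[
\spark(A_1\otimes\cdots\otimes A_N)=\min_{1\leq t\leq N}\spark(A_t).
\]
\end{corollary}

\begin{remark}\rm
The inequality ``$\leq$'' is proved above as in \cite{JokM09}. For comparison, here are the two folklore arguments for ``$\geq$'', with $d=\min\{\spark(A),\spark(B)\}$.
\begin{enumerate}
\item[(a)] Fewer than $d$ columns of $A\otimes B$ lie in a submatrix $A'\otimes B'$, where $A'$ and $B'$ consist of fewer than $d$ columns of $A$ and $B$. These two matrices have full column rank. So does $A'\otimes B'$, because $\rank(A'\otimes B')=\rank(A')\rank(B')$.
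\item[(b)] Write a nonzero null vector of $A\otimes B$ as $\vect(X)$, the stacked columns of a matrix $X$, and use $(A\otimes B)\vect(X)=\vect(BXA\T)$. If $BX=0$, then a nonzero column of $X$ is a null vector of $B$. Otherwise a nonzero row of $BX$ is a null vector of $A$, and it has at most as many nonzero entries as $X$ has nonzero columns.
\end{enumerate}
Argument (a) is a reduction to the case $d=\infty$ of the theorem, which has to be proved beforehand. In our proof that case is a consequence. Argument (b) needs the vectorization identity and two cases, each with its own count of nonzero entries. Our proof evaluates Kronecker products only on vectors $x\otimes y$ and never follows the coefficients of the dependence. Both (a) and (b) are short once their tools are granted, so the gain over them lies in prerequisites and case distinctions, rather than in the number of lines.
\end{remark}

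\begin{remark}\rm
The proof works over any field, since every subspace is the kernel of a projection. It also keeps track of the column. Let $\spark_i(A)$ be the least $\norm{x}{0}$ with $Ax=0$ and $x_i\neq0$, or $\infty$ if there is no such $x$. Using $x\otimes e_j$ and $e_i\otimes y$ in the first paragraph of the proof, and the second paragraph unchanged, we obtain
\[
\spark_{(i,j)}(A\otimes B)=\min\{\spark_i(A),\spark_j(B)\}.
\]
Closely related statements on circuits in tensor products of matroids are derived from the rank formula in \cite[Lemma~2.4 and Corollary~2.5]{HuaLWW26}.
\end{remark}

\section{Mutual incoherence and restricted isometry}\label{sec:stable}
In this section all columns of $A$ and $B$ have Euclidean norm one. The same then holds for $A\otimes B$, because $\norm{x\otimes y}{2}=\norm{x}{2}\norm{y}{2}$.

\begin{definition}
The \emph{mutual incoherence} of $A$ is $\mathcal M(A):=\max_{i\neq u}|a_i\T a_u|$, taken to be $0$ if $A$ has only one column. For $k\geq0$, let $\rho_k(A)$ be the least Euclidean distance from a column of $A$ to the span of at most $k$ other columns.
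\end{definition}
The numbers $\rho_k$ are sparse versions of the leave-one-out distance, see e.g.\ \cite{BhaCMV14}. They determine both the mutual incoherence and the spark, since
\begin{equation}\label{eq:rho}
\rho_0(A)=1,\qquad \rho_1(A)^2=1-\mathcal M(A)^2,
\end{equation}
and $\rho_k(A)=0$ exactly when $\spark(A)\leq k+1$. The next result is therefore a stable form of Theorem~\ref{thm:spark}. A lower bound of similar shape, for least eigenvalues associated with Hadamard and Khatri--Rao products, is given in \cite[Section~5]{LuoY26}.

\begin{theorem}\label{thm:stable}
For $A$ and $B$ with normalized columns and every integer $k\geq0$,
\[
\min_{0\leq\ell\leq k}\rho_\ell(A)\,\rho_{k-\ell}(B)\;\leq\;\rho_k(A\otimes B)\;\leq\;\min\{\rho_k(A),\rho_k(B)\}.
\]
\end{theorem}
\begin{proof}
The linear isometries $z\mapsto z\otimes b_1$ and $z\mapsto a_1\otimes z$ take different columns of $A$, respectively $B$, to different columns of $A\otimes B$. This gives the upper bound.

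For the lower bound, let $S$ be a set of at most $k$ index pairs with $(i,j)\notin S$, and let $w$ lie in the span of the columns indexed by $S$. Let $\ell$ be the number of pairs $(u,v)\in S$ with $u\neq i$, and choose $P,Q$ in (\ref{eq:PQ}) as orthogonal projections. Then $P\otimes Q$ is symmetric and idempotent, hence an orthogonal projection, and it annihilates $w$. Therefore
\[
\norm{a_i\otimes b_j-w}{2}\geq\norm{(P\otimes Q)(a_i\otimes b_j)}{2}=\norm{Pa_i}{2}\,\norm{Qb_j}{2}.
\]
The last two factors are the distances from $a_i$ to $\ker P$ and from $b_j$ to $\ker Q$. They are at least $\rho_\ell(A)$ and $\rho_{k-\ell}(B)$, respectively.
\end{proof}

For $k=1$ the two bounds coincide, and (\ref{eq:rho}) turns them into \cite[Theorem~3.5]{JokM09}.

\begin{corollary}
For $A$ and $B$ with normalized columns,
\[
\mathcal M(A\otimes B)=\max\{\mathcal M(A),\mathcal M(B)\}.
\]
\end{corollary}

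\begin{remark}\rm
The \emph{restricted isometry constant} $\delta_k^A$ is the maximum of $\bigl|\norm{Ax}{2}^2-1\bigr|$ over unit vectors $x$ with $\norm{x}{0}\leq k$. The remaining product theorem \cite[Theorem~3.7]{JokM09} states that
\[
\delta_k^{A\otimes B}=\delta_k^{B\otimes A}\geq\max\{\delta_k^A,\delta_k^B\}.
\]
The equality holds because the two products differ only in the order of their rows and columns. For the inequality, note that $x\mapsto x\otimes e_1$ preserves $\norm{\cdot}{0}$ and $\norm{\cdot}{2}$, and that $\norm{(A\otimes B)(x\otimes e_1)}{2}=\norm{Ax\otimes b_1}{2}=\norm{Ax}{2}$. The same applies to $y\mapsto e_1\otimes y$ and $B$. This is the argument of \cite{JokM09}, written with product vectors.
\end{remark}

\section{Conclusion}
A single product of two projections turns a dependence among the columns of $A\otimes B$ into a dependence, of no greater length, in one of the factors. This proves the spark theorem of Jokar and Mehrmann for arbitrary factors. With orthogonal projections, the same step bounds the distance of a column from the span of a few others and gives the formula for the mutual incoherence.

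\begin{thebibliography}{99}

\bibitem{BhaCMV14}
\textsc{A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan}, \emph{Smoothed analysis of tensor decompositions}, arXiv:1311.3651, 2013.

\bibitem{CroHNSZ}
\textsc{A.~Cross, Z.~He, A.~Natarajan, M.~Szegedy, and G.~Zhu}, \emph{Quantum locally testable code with constant soundness}, arXiv:2209.11405, 2022.

\bibitem{DonE03}
\textsc{D.~L. Donoho and M.~Elad}, \emph{Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization}, Proc. Natl. Acad. Sci. USA \textbf{100}, no.~5 (2003), pp.~2197--2202.

\bibitem{DuaB12}
\textsc{M.~F. Duarte and R.~G. Baraniuk}, \emph{Kronecker compressive sensing}, IEEE Trans. Image Process. \textbf{21}, no.~2 (2012), pp.~494--504.

\bibitem{HorJ91}
\textsc{R.~A. Horn and C.~R. Johnson}, \emph{Topics in Matrix Analysis}, Cambridge University Press, Cambridge, 1991.

\bibitem{HuaLWW26}
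\textsc{Z.~Huang, W.~Liang, M.~Wang, and S.~Wang}, \emph{Linking graphs and unique tensor factorization of matroids}, arXiv:2612.07536, 2026.

\bibitem{JokM09}
\textsc{S.~Jokar and V.~Mehrmann}, \emph{Sparse representation of solutions of Kronecker product systems}, arXiv:0902.4587, 2009.

\bibitem{LovP21}
\textsc{B.~Lovitz and F.~Petrov}, \emph{A generalization of Kruskal's theorem on tensor decomposition}, arXiv:2103.15633, 2021.

\bibitem{LuoY26}
\textsc{S.~Luo and Z.~Yang}, \emph{A symmetric eigenvalue lower bound for Hadamard products}, arXiv:2611.30893, 2026.

\bibitem{Rho10}
\textsc{J.~A. Rhodes}, \emph{A concise proof of Kruskal's theorem on tensor decomposition}, Linear Algebra Appl. \textbf{432} (2010), pp.~1818--1824; arXiv:0901.1796.

\bibitem{RotFKEW18}
\textsc{I.~Roth, A.~Flinth, R.~Kueng, J.~Eisert, and G.~Wunder}, \emph{Hierarchical restricted isometry property for Kronecker product measurements}, arXiv:1801.10433, 2018.

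\bibitem{ShaKE21}
\textsc{Y.~Shabara, C.~E. Koksal, and E.~Ekici}, \emph{How long to estimate sparse MIMO channels}, arXiv:2101.07287, 2021.

\bibitem{Wol65}
\textsc{J.~K. Wolf}, \emph{On codes derivable from the tensor product of check matrices}, IEEE Trans. Inform. Theory \textbf{11}, no.~2 (1965), pp.~281--284.

\end{thebibliography}
\end{document}
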